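# Nearly Tight Evaluation Bounds for the Objective Penalty Function Approach to Convex Constrained Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Wu and Long reduce a constrained minimax problem to minimizations of a smooth objective penalty function, which can be handed to any gradient method. We determine, up to logarithmic factors, how efficient such a scheme can be on convex problems of unrestricted dimension. Suppose that the problem consists of $q\ge4$ convex 1-Lipschitz functions with $\beta$-Lipschitz gradients, that equality constraints are affine, and that a solution lies within distance 1 of a given feasible point. The objective error and each constraint violation must be at most a small $\varepsilon$. With $Q=q/\varepsilon^2$, every randomized method that sees only values and gradients of the penalty function needs on the order of
$$\min\{Q,\beta^{1/2}Q^{1/4}\}+\min\{q,Q^{1/3}\}$$
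evaluations in the worst case, however it chooses the penalty parameters. The first term remains a lower bound when the values of all individual functions are also visible. A deterministic algorithm attains the whole bound within a factor $O(\log^3Q)$, when only evaluations are counted.

**Keywords** Minimax problem · Objective penalty function · Oracle complexity · Lower bound

## 1 Introduction

We study the constrained minimax problem
$$\min_x\ F(x)=\max_{i\in I}f_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in J,\qquad h_l(x)=0,\ l\in L,\tag{P1}$$
with finitely many continuously differentiable functions on $\mathbb R^n$. Its feasible set is $X$ and its optimal value is $t^*$. Li, Wu and Long [1] treat (P1) through the case $p=2$ of the objective penalty function
$$E_p(x,t;M,\rho)=\frac1p[(t-M)^+]^p+\frac\rho p\Big\{\sum_{i\in I}[(f_i(x)-t)^+]^p+\sum_{j\in J}[g_j^+(x)]^p+\sum_{l\in L}|h_l(x)|^p\Big\}.$$
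Their GOPF algorithm bisects on $M$. Their LOPF algorithm also increases $\rho$ when an $\varepsilon$-feasibility test fails. Both leave the minimization of $E_2$ to an external solver, and the practical advantage claimed is that standard gradient methods suffice. We ask how small the total work can be made by the best solver and the best parameter rule.

Earlier work falls into three groups. The first concerns the outer iteration. Objective parameters go back to Morrison [2] and were developed in [3]. Bounds on the number of subproblems for convex problems are given in [4].

The second group uses more than the quadratic penalty. For functions with bounded, Lipschitz gradients, exponential smoothing [5] needs $O(\varepsilon^{-1}\sqrt{\log q})$ gradients per objective level, where $q$ is the number of functions. Xu [6] obtains nearly unconstrained rates for a bounded number of separately accessible constraints. For $\ell_2$–$\ell_1$ matrix games, the deterministic complexity is $\varepsilon^{-2/3}$ matrix-vector products up to logarithms [7, 8].

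The third group gives lower bounds for minimizing a single convex function [9–12], including cube-root bounds for quadratics whose Hessian has bounded trace [13]. These results show that it is hard to make a sum of squared violations small. They do not answer our question, because [1] measures each violation separately. An acceptable point may have a sum of squares as large as $q\varepsilon^2$, and one might hope to stop at that level. We show that, in the worst case, no method can exploit this slack by more than logarithmic factors.

To state the result, let $\mathcal C(q,\beta)$, $0\le\beta\le\infty$, be the class of problems (P1), in any dimension, such that:

- $|I|+|J|+|L|\le q$, the $f_i$ and $g_j$ are convex, and the $h_l$ are affine;
- all gradients have Euclidean norm at most 1 and are $\beta$-Lipschitz;
- $0\in X$, $F(0)=0$, and some solution $x^*$ has $\|x^*\|\le1$.

Thus $\beta=0$ means affine data, and $\beta=\infty$ imposes no Lipschitz condition on the gradients. A point $x$ is an *$\varepsilon$-solution* if $F(x)\le t^*+\varepsilon$, all $g_j(x)\le\varepsilon$, and all $|h_l(x)|\le\varepsilon$.

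An *evaluation* returns $E_p$ and its gradient in $(x,t)$ at arbitrarily chosen $(x,t,M,\rho)$. A *method* is a possibly randomized algorithm that knows $n,q,\beta,\varepsilon$ and learns about the problem only through evaluations. Other computation is free. Let $N_p(q,\beta,\varepsilon)$ be the least number of evaluations with which some method finds an $\varepsilon$-solution of every problem in $\mathcal C(q,\beta)$ with probability at least $2/3$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**Theorem 1.1** *Let $q\ge4$, $0\le\beta\le\infty$ and $0<\varepsilon\le10^{-5}$. Put*
$$Q=q/\varepsilon^2,\qquad T=\min\{Q,\beta^{1/2}Q^{1/4}\}+\min\{q,Q^{1/3}\}.$$
*Then*
$$cT-1\le N_2(q,\beta,\varepsilon)\le CT\log^3Q.$$
*The lower bound holds even if $t^*$ is known. The upper bound is attained by a deterministic method.*

For $\beta=1$ there are three regimes.

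| Number of functions | Evaluations, up to logarithms |
|---|---|
| $q\le\varepsilon^{-2/3}$ | $q^{1/4}\varepsilon^{-1/2}$ |
| $\varepsilon^{-2/3}\le q\le\varepsilon^{-1}$ | $q$ |
| $q\ge\varepsilon^{-1}$ | $q^{1/3}\varepsilon^{-2/3}$ |

Hence no solver makes $E_2$ competitive with exponential smoothing, in the worst case, once $q$ is polynomially larger than $1/\varepsilon$. On the other hand, the usual bound for the accelerated gradient method on $E_2$, which is $O(Q^{1/2})$ per level for affine data, is not optimal.

Section 2 proves the lower bounds, the first of them for every $p\ge2$. Section 3 gives the algorithms. Section 4 concludes.

## 2 Lower Bounds for the Penalty Function Approach

Both proofs use a random problem with a bounded feasible set and $t^*=-1/2$. By conditioning on the random choices of a method, it suffices to bound the success probability of deterministic methods.

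### 2.1 A Lower Bound for Smooth Constraints

The first lemma is a version of the Nemirovski–Yudin construction [9], smoothed as in [10] and randomized as in [11]. We include the proof for the constants that we need.

**Lemma 2.1** *For each integer $K\ge1$ there is a random coercive convex function $\phi$, on some $\mathbb R^n$, with the following properties.*

(i) *$\|\nabla\phi\|\le C\sqrt K$, $\nabla\phi$ is $CK^2$-Lipschitz, and $\phi\ge-C\sqrt K$.*

(ii) *$\phi(0)\le1$, and $\phi(\bar x)\le-249$ at some $\bar x$ with $\|\bar x\|=1/2$.*

(iii) *If a deterministic algorithm chooses $x_1,\dots,x_K$, each from the values and gradients of $\phi$ at the earlier points, then all $\phi(x_k)>0$ with probability at least $0.9$.*

*Proof* Let $v_1,\dots,v_K$ be a uniformly random orthonormal system and $\gamma=1/(2500K^{3/2})$. Define
$$\psi_k(x)=\max\Big\{\|x\|-1,\ \max_{i\le k}\big[\langle v_i,x\rangle+5\gamma(K+1-i)\big]\Big\},$$
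$$\phi_k(x)=500\sqrt K\min_y\Big\{\psi_k(y)+\frac{\|y-x\|^2}{2\gamma}\Big\},\qquad\phi=\phi_K.$$
The Moreau envelope appearing here lies between $\psi_k-\gamma/2$ and $\psi_k$. It is 1-Lipschitz with $1/\gamma$-Lipschitz gradient. Its value and gradient at $x$ depend only on $\psi_k$ within distance $\gamma$ of $x$. This gives (i), and (ii) holds with $\bar x=-\sum_iv_i/(2\sqrt K)$.

For (iii), answer the $k$th query with $\phi_k$. Then $x_k$ depends only on $v_1,\dots,v_{k-1}$. By Markov's inequality, with probability at least $1-4K^2/(\gamma^2(n-K))$,
$$|\langle v_i,x_k\rangle|\le\gamma\|x_k\|/2\quad\text{for all }i\ge k.$$
This probability exceeds $0.9$ for large $n$. On this event, consider the ball of radius $\gamma$ around $x_k$. If $\|x_k\|\le2$, the $k$th affine piece dominates the later ones there, and $\psi_k(x_k)\ge4\gamma$. If $\|x_k\|>2$, the piece $\|x\|-1$ dominates them, and $\psi_k(x_k)>1$. So all answers agree with those for $\phi$, and all values are positive. □

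We next hide one affine constraint behind many others. Its contribution to the penalty is cancelled exactly wherever $\phi>0$.

**Theorem 2.1** *Let $p\ge2$, $q\ge4$, $0<\varepsilon\le10^{-5}$ and $Q_p=q^{2/p}/\varepsilon^2$. Then*
$$N_p(q,\beta,\varepsilon)+1\ge c\min\{Q_p,\ \beta^{1/2}Q_p^{1/4}\}.$$
*This remains true if every evaluation also returns the values of all $f_i$, $g_j$ and $h_l$.*

*Proof* Let $\chi(r)$ equal $0$ for $r\le0$, $r^2/2$ on $[0,1]$, and $r-1/2$ for $r\ge1$. It is convex and nondecreasing, and $\chi(r)-\chi(1-r)=r-1/2$.

The variables are $x\in\mathbb R^n$ and $y=(\tau,s)\in\mathbb R\times\mathbb R^d$. Take $\phi$ from Lemma 2.1 and an independent uniform unit vector $\omega\in\mathbb R^d$. The integers $K$ and $d$ are chosen below. Put
$$\ell=\tau+\langle\omega,s\rangle-\tfrac14,\qquad m=3\sqrt{1+\|y\|^2},\qquad u=\big(m^p-(\ell^+)^p\big)^{1/p},$$
$$a=\phi(x)-19+1280\,\chi(\|y\|),\qquad b=\chi(a)+2m,\qquad G=(b^p+u^p)^{1/p}-\tfrac12\chi(1-a).$$
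With $\delta=16\varepsilon(q-3)^{-1/p}$, consider
$$\min\ -\tau\quad\text{s.t.}\quad\tau-\tfrac12\le0,\qquad16\varepsilon\ell\le0,\qquad\delta G\le0\ \ (q-3\text{ copies}).\tag{2.1}$$

(i) *Convexity.* Write $Y=(1,y)$ and $\ell=\langle\nu,Y\rangle$, where $\|\nu\|\le3/2$. In particular $\ell\le m/2$. As a function of unrestricted $Y$, the $C^1$ function $3^p\|Y\|^p-(\langle\nu,Y\rangle^+)^p$ has, off a hyperplane, Hessian at least
$$p\|Y\|^{p-2}\big(3^p-(p-1)(3/2)^p\big)\mathrm{Id}\succeq0.$$
It is therefore convex. It is also positive for $Y\ne0$ and homogeneous of degree $p$, so its $p$th root $u$ is convex. The functions $a$ and $b$ are convex too, and
$$G=\big[(b^p+u^p)^{1/p}-b/2\big]+m+a/2-1/4.\tag{2.2}$$
The bracket is convex in $(b,u)$ and has nonnegative partial derivatives when $b\ge u\ge0$. Hence $G$ is convex.

(ii) *Smoothness.* Consider $(b^p+u^p)^{1/p}$ on $\{b\ge1,\ 0\le u\le b/2\}$ and $(m^p-(\ell^+)^p)^{1/p}$ on $\{m\ge1,\ \ell\le m/2\}$. Both have bounded, Lipschitz gradients, uniformly in $p\ge2$, because $(p-1)2^{2-p}\le2$. By the chain rule, $\|\nabla G\|\le C\sqrt K$ and $\nabla G$ is $CK^2$-Lipschitz. Thus (2.1) satisfies the derivative bounds of $\mathcal C(q,\beta)$ for
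$$K=\big\lfloor c\min\{\delta^{-2},(\beta/\delta)^{1/2}\}\big\rfloor.$$
If $K=0$, there is nothing to prove.

(iii) *Solutions.* At the origin, $a\le-18$, $m=3$ and $b=6$. Hence $G\le9-9.25<0$, and the origin is feasible. At $(\bar x,1/2,-\omega/4)$, which has norm less than 1, we have $\ell=0$, $a\le-68$ and $b=2m<7$. Hence $G<0$ there, and this point is optimal.

By (2.2), $G\ge m+a/2-1/4$. So the feasible set is bounded, and every $\varepsilon$-solution has $\|s\|\le R$ for some $R$ independent of $d$. An $\varepsilon$-solution also has $\tau\ge3/8$ and $\ell\le1/16$. It therefore satisfies
$$\langle\omega,s\rangle\le-1/16,\qquad\|s\|\le R.\tag{2.3}$$

(iv) *Cancellation.* Let $G_0=(b^p+m^p)^{1/p}-\frac12\chi(1-a)$, which does not involve $\omega$. We claim that
$$(\ell^+)^p+(G^+)^p=(G_0^+)^p\quad\text{on the open set }\{\phi(x)>0\}.\tag{2.4}$$
If $\ell\le0$, then $G=G_0$. If $\ell>0$, then $\|y\|^2>1/32$, so $a>1$, and both sides equal $b^p+m^p$. This proves (2.4). The last $q-2$ constraints of (2.1) enter $E_p$ only through $(16\varepsilon)^p$ times the left side of (2.4).

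(v) *Failure of every method.* Run a method for $K$ evaluations. Give it the true individual function values, but compute the penalty and its gradient from the right side of (2.4). For fixed $\omega$, Lemma 2.1(iii) shows that this run coincides with the true run with probability at least $0.9$.

For fixed $\phi$, the modified run depends on $\omega$ only through the numbers $\langle\omega,s_k\rangle$ at its query points. Let $\Pi$ project onto the span of $s_1,\dots,s_K$ and the $s$-component of the output. By rotational invariance, the coordinates of $\omega$ along adaptively chosen orthonormal vectors have the same law as those along fixed ones. Hence $\mathbb E\|\Pi\omega\|^2\le(K+1)/d$.

The output therefore satisfies (2.3) with probability at most $256R^2(K+1)/d$, which is below $0.1$ for large $d$. The true run succeeds with probability at most $0.2$. Thus $N_p>K$. □

**Remark 2.1** The last assertion of Theorem 2.1 covers the $\varepsilon$-feasibility test in LOPF. The theorem also shows that no fixed exponent $p\ge2$ removes the polynomial dependence on $q$ when $\beta>0$.

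### 2.2 A Lower Bound for Affine Constraints

For affine equations, the quadratic penalty reveals only a Gram matrix, which has many factorizations. We choose a factorization in which two equations test a direction that is hard to find. The conditioning argument for Wishart matrices below is due to Braverman et al. [12].

**Theorem 2.2** *For $q\ge4$ and $0<\varepsilon\le10^{-5}$, we have $N_2(q,0,\varepsilon)+1\ge c\min\{q,Q^{1/3}\}$.*

*Proof* Put $k=q-4$ and $\mu=10^4\varepsilon\le0.1$. Let $n$ be the largest integer with $n\le k$ and $n^3\le k/(16\cdot10^4\mu^2)$. If $n<10^4$, the assertion is trivial for small $c$. Otherwise it suffices to rule out $N$ evaluations with $\kappa:=N+2\le n/200$.

(i) *The problem.* Let $W$ be an $n\times n$ standard Gaussian matrix with first row $w^T$ and remaining block $W_0$. Let $v$ be a unit vector in $\ker W_0$, and let $u=v/(20\langle w,v\rangle)$. With probability at least $0.93$,
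$$\tfrac1{20}\le|\langle w,v\rangle|\le3,\qquad\|W\|_F^2\le2n^2,\qquad\|W^{-1}\|\le100\sqrt n.\tag{2.5}$$
Here we use that $\langle w,v\rangle$ is standard normal, Chebyshev's inequality, and the bound $\Pr(\|W^{-1}\|\ge r)\le2.35\sqrt n/r$ from [14].

Assume (2.5). Then $\|u\|\le1$, and $H=kW^TW/(8n^2)$ satisfies $H\succeq2\mu^2\mathrm{Id}$ and $\operatorname{tr}H\le k/4$. By the Schur–Horn theorem, a positive semidefinite matrix of rank at most $k$ is a sum of $k$ matrices $a_la_l^T$ with equal $\|a_l\|$. Thus
$$H-2\mu^2vv^T=\sum_{l=1}^ka_la_l^T,\qquad\|a_l\|\le1/2.$$
Replace $a_1$ by the two vectors $a_1/\sqrt2\pm\mu v$. This gives vectors $b_0,\dots,b_k$ of norm at most $1/2$ with $\sum_lb_lb_l^T=H$. Consider
$$\min\ -\tau\quad\text{s.t.}\quad0\le\tau\le\tfrac12,\qquad h_l(x,\tau):=\langle b_l,x-\tau u\rangle=0,\quad l=0,\dots,k.$$
Its feasible set is the segment from $0$ to $(u/2,1/2)$, and it belongs to $\mathcal C(q,0)$. Moreover,
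$$\sum_lh_l^2=\frac k{8n^2}\big[(\langle w,x\rangle-\tau/20)^2+x^TSx\big],\qquad S=W_0^TW_0.\tag{2.6}$$
So an evaluation can be answered from $w$ and one product $Sx$.

An $\varepsilon$-solution $(\hat x,\tau)$ has $|\tau-1/2|\le\varepsilon$. Subtracting the two special equations gives $|\langle v,\hat x-\tau u\rangle|\le10^{-4}$. Hence
$$20\langle v,\hat x\rangle\langle v,w\rangle\in[0.49,0.51].\tag{2.7}$$
Answer all evaluations by (2.6), whether or not (2.5) holds. A correct method achieves (2.7) with probability at least $0.93\cdot2/3=0.62$. We show that this probability is at most $0.21$.

(ii) *Conditioning.* Fix $w$. By orthogonalizing and padding, we may suppose that the method receives $Se_1,\dots,Se_\kappa$ for adaptively chosen orthonormal vectors whose span $V$ contains $w$ and $\hat x$. Relative to $V\oplus V^\perp$, write
$$S=\begin{pmatrix}A&B\\B^T&D\end{pmatrix},\qquad S'=D-B^TA^{-1}B.$$
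The answers determine $A$ and $B$. We claim that the successive pivots of $A$ have laws $\chi^2_{n-1},\dots,\chi^2_{n-\kappa}$. We also claim that, given the answers, $S'$ is distributed as the Gram matrix of the columns of an $(n-1-\kappa)\times(n-\kappa)$ standard Gaussian matrix.

For the first query, put $g=W_0e_1$. The pivot is $\|g\|^2$. The answer depends only on $g$ and the components of the other columns along $g$. The Schur complement is the Gram matrix of their components orthogonal to $g$, which are independent standard Gaussians. The difference between $S$ and this Schur complement, extended by zero, is determined by the answer. Both claims follow by induction.

(iii) *Most of $v$ lies outside $V$.* Let $\Pi$ project onto $V^\perp$, and let $\det'$ denote the product of the nonzero eigenvalues. Differentiating $\det(S+\eta\Pi)=\det A\,\det(S'+\eta\,\mathrm{Id})$ at $\eta=0$ gives
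$${\det}'(S)\,\|\Pi v\|^2=\det A\ {\det}'(S').$$
Put $l_j=\mathbb E\log\chi_j^2$. Orthogonalizing Gaussian rows shows that $\mathbb E\log\det'(S)=\sum_{j=2}^nl_j$ and $\mathbb E\log\det'(S')=\sum_{j=2}^{n-\kappa}l_j$. Therefore, with independent chi-square variables,
$$\mathbb E\big[-\log\|\Pi v\|^2\big]=l_n-l_{n-\kappa}=\mathbb E\log\Big(1+\frac{\chi^2_\kappa}{\chi^2_{n-\kappa}}\Big)\le\frac\kappa{n-\kappa-2}.$$
By Markov's inequality, $\|\Pi v\|^2\ge0.9$ with probability at least $0.95$.

(iv) *Anti-concentration.* Given the answers, $\ker S'$ is a uniform line in $V^\perp$. Adding an independent sign and length produces a standard Gaussian vector $\zeta$ spanning it. Then $Z=(-A^{-1}B\zeta,\zeta)$ is conditionally centered Gaussian, and $v=\pm Z/\|Z\|$.

By (iii) and Chebyshev's inequality for $\|\zeta\|^2$, we have $\|Z\|^2/(n-\kappa)\in[0.9,1.1/0.9]$ except with probability $0.08$. In that case, (2.7) places $\langle Z,\hat x\rangle\langle Z,w\rangle$ in a fixed positive interval whose endpoints have ratio less than $e^{0.35}$.

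In polar coordinates, a product of two jointly Gaussian centered variables is a $\chi_2^2$ variable times an independent factor. The density of $\log\chi^2_2$ is at most $1/e$, so the interval has probability at most $0.35/e<0.13$. The total is at most $0.21$. □

Since $\mathcal C(q,0)\subset\mathcal C(q,\beta)$, Theorems 2.1 and 2.2 prove the lower bound in Theorem 1.1.

## 3 Algorithms Attaining the Lower Bounds

### 3.1 An Algorithm for Lipschitz Problems

The hard problems above have $|I|=1$. The next result shows that, for $\beta=\infty$, only the constraints are costly. The variable $t$ in $E_p$ lets a method isolate the nearly maximal $f_i$, after which Polyak's switching scheme [15] applies.

**Proposition 3.1** *Let $p\ge2$, $0<\varepsilon\le1/2$, and let $q_0\ge1$ be a known bound on $|J|+|L|$. A deterministic method finds an $\varepsilon$-solution of any such problem in $\mathcal C(q,\infty)$ with $O\big((q_0^{2/p}+\log(1/\varepsilon))/\varepsilon^2\big)$ evaluations of $E_p$, whatever $|I|$ is.*

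*Proof* Start at $0$ and project each iterate onto the unit ball, where $|F|\le1$. There $E_p(x,1;1,1)=V(x)^p/p$, where $V$ is the $\ell_p$ norm of the constraint violations. The function $V$ is convex and $q_0^{1/p}$-Lipschitz. If $V(x)>\varepsilon$, the step $-V\nabla V/\|\nabla V\|^2$ decreases $\|x-x^*\|^2$ by at least $\varepsilon^2/q_0^{2/p}$.

Otherwise use
$$U(x,t)=E_p(x,t;t,1)-V(x)^p/p=\tfrac1p\sum_i[(f_i(x)-t)^+]^p,$$
which is positive exactly when $t<F(x)$. Bisection finds $t\in[F(x)-\varepsilon/4,F(x))$ with $O(\log(1/\varepsilon))$ evaluations. The vector $d=-\nabla_xU/\partial_tU$ is a convex combination of gradients $\nabla f_i(x)$ with $f_i(x)>t$. Hence $\langle d,x-x^*\rangle\ge t-t^*$. Record $(x,t)$ and take the step $-\varepsilon d/2$. If $t>t^*+\varepsilon/2$, this decreases $\|x-x^*\|^2$ by at least $\varepsilon^2/4$.

Stop when the stated decreases add up to more than 1. Some recorded pair then has $t\le t^*+\varepsilon/2$, so the pair with least $t$ gives an $\varepsilon$-solution. □

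### 3.2 Two Update Operations

For smooth problems we combine averaging as in accelerated level methods [16] with a cutting scheme. Centers of nested convex sets are used for acceleration in [17, 18], and learning a model from failed steps is used in [7]. The Gaussian comparison in the next proof follows Kakade and Ng [19].

Fix $\sigma>0$. We maintain a matrix $B$, initially $\mathrm{Id}$, and a log-concave weight $\pi$, initially the density of $N(0,\sigma^2\mathrm{Id})$. Let $z$ be the mean of the normalized weight. For $a\ne0$, put $|a|_B=(a^TB^{-1}a)^{1/2}$ and $\hat a=a/|a|_B$. There are two operations.

- **Stretch**$(a)$: replace $B$ by $B+\hat a\hat a^T$. This doubles $\det B$.
- **Cut**$(a)$: divide $\pi(x)$ by $1+\exp(\langle\hat a,x-z\rangle/\sigma)$, then perform Stretch$(a)$.

Given $x^*$ and $H\succeq0$, the *margin* of a cut is $\langle\hat a,z-x^*\rangle/\sigma$. An operation is *short* if $\hat a^T(\mathrm{Id}+H)^{-1}\hat a\le1/2$. Both notions refer to the state just before the operation.

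**Lemma 3.1** *Let $\|x^*\|\le1$. Suppose that each operation in a finite sequence is a cut of margin at least 4, a short cut of margin at least $-8$, or a short stretch. Then the sequence has length $O(\sigma^{-2}+\log\det(\mathrm{Id}+H))$.*

*Proof* Let $n_1$ operations be short, and let $n_2$ be the number of the others. Build a matrix $B'$ from $\mathrm{Id}$ by adding $\hat a\hat a^T$ for the short operations only. Since $B'\preceq B$ at all times, each addition at least doubles $\det B'$. By monotonicity and concavity of $\log\det$,
$$n_1\log2\le\log\det B'\le\log\det(\mathrm{Id}+H)+n_1/2.$$
Thus $n_1\le6\log\det(\mathrm{Id}+H)$.

Let $Z=\int\pi$. A cut multiplies $Z$ by $\Pr(U+\Lambda<0)$, where $U=\langle\hat a,x-z\rangle/\sigma$ with $x\sim\pi/Z$, and $\Lambda$ is an independent standard logistic variable. The sum is log-concave with mean zero. Such a variable is nonnegative with probability at least $1/e$ [20]. At the end, therefore, $-\log Z\ge0.458\,n_2$.

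Let $\Gamma=N(x^*,\sigma^2B^{-1})$, with the final $B$. Its relative entropy with respect to $N(0,\sigma^2\mathrm{Id})$ is at most $1/(2\sigma^2)+\frac12\log\det B$. For a cut of margin $m$, the variable $U$ has mean $-m$ and variance at most 1 under $\Gamma$. Hence $\mathbb E_\Gamma\log(1+e^U)\le\log(1+e^{1/2-m})$. Jensen's inequality now gives
$$-\log Z\le\frac1{2\sigma^2}+0.347(n_1+n_2)+9n_1+0.03\,n_2.$$
Comparing the two estimates yields $n_2=O(\sigma^{-2}+n_1)$. □

### 3.3 An Algorithm for a Fixed Objective Parameter

Fix $M\in[-1,0]$ and $\beta<\infty$. List the functions $f_i-M$, $g_j$, $h_l$, $-h_l$ as $c_1,\dots,c_{\bar q}$, adding zero functions so that $\bar q=2q$. Let $r(x)=(c_j^+(x))_j$, and let $A(x)$ have rows $\nabla c_j(x)^T$. Then
$$P(x):=E_2(x,M;M,1)=\tfrac12\|r(x)\|^2,\qquad\nabla P(x)=A(x)^Tr(x).$$
The function $P$ is convex, and $P(x^*)=0$ if $M\ge t^*$. The following algorithm halves an upper bound on $P$, using only values and gradients of $P$.

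**Halving Algorithm:**

**Step 0** Take $\Delta>0$, a point $x_0$ with $\|x_0\|\le3$ and $P(x_0)\le\Delta$, and a power of two $K\ge2$. Put $\alpha=1/K$, $\sigma=1/(400\sqrt K)$ and $i=0$. Initialize $B$ and $\pi$.

**Step 1** Compute the mean $z$. If $\|z\|>2$, perform Cut$(z)$ and repeat Step 1.

**Step 2** Put $y=(1-\alpha)x_i+\alpha z$, $d=\nabla P(y)$ and $\lambda=P(y)+\langle d,z-y\rangle$. If $P(y)=0$, return $y$. If $\lambda>4\sigma|d|_B$, perform Cut$(d)$ and go to Step 1.

**Step 3** Put $z'=z-8\sigma B^{-1}d/|d|_B$. If $P(w)>K^2\Delta$ for some $w\in\{z,z'\}$, perform Cut$(\nabla P(w))$ and go to Step 1.

**Step 4** Put $y'=(1-\alpha)x_i+\alpha z'$. If $P(y')>(1-\alpha)P(x_i)+\alpha\Delta/8$, perform Stretch$(\nabla P(y')-d)$ and go to Step 1.

**Step 5** Set $z_i=z'$, $x_{i+1}=y'$ and $i:=i+1$. If $i=K$, return $x_K$. Otherwise go to Step 1.

If an evaluation gives $P>0$ and $\nabla P=0$, the algorithm stops and reports $M<t^*$. A *round* is a pass starting at Step 1. It uses $O(1)$ evaluations.

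**Theorem 3.1** *Let $S=\bar q/\Delta\ge1$, and suppose that*
$$K^2\ge\beta\sqrt S,\qquad K\ge\min\{\bar q,S^{1/3}\}.\tag{3.1}$$
*Any returned point has norm at most 3 and satisfies $P\le\Delta/2$. If $M\ge t^*$, a point is returned within*
$$O\Big(K+\frac{\beta\sqrt S\log^2K}{K}+\bar q\log\Big(1+\frac S{\bar qK^2}\Big)\Big)\tag{3.2}$$
*rounds.*

*Proof* Since $B\succeq\mathrm{Id}$, we have $\|z'-z\|\le8\sigma\le1$. By induction, $\|x_i\|\le3$ and $P(x_i)\le\Delta$. Also $P(x_K)\le(e^{-1}+1/8)\Delta\le\Delta/2$. This proves the first assertion.

Now let $M\ge t^*$, and consider any finite initial part of the run. We construct a matrix $H$ to which Lemma 3.1 applies. We use the standard inequality
$$c_j(v)\ge c_j(w)+\langle\nabla c_j(w),v-w\rangle+\frac{\|\nabla c_j(v)-\nabla c_j(w)\|^2}{2\beta},\tag{3.3}$$
whose last term is omitted when $\beta=0$. By the Cauchy–Schwarz inequality, an operation is short whenever, for some matrix $A$,
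$$\hat a=A^T\xi+e,\qquad\|\xi\|\le\frac1{2K\sqrt\Delta},\qquad\|e\|\le\frac12,\qquad A^TA\preceq K^2\Delta H.\tag{3.4}$$

(i) *Steps 1 and 2.* In Step 1, $\langle z,z-x^*\rangle\ge\|z\|\ge|z|_B$. In Step 2, convexity and $P(x^*)=0$ give $\langle d,z-x^*\rangle\ge\lambda$. Both cuts have margin at least 4.

(ii) *Step 3.* Put $a=\nabla P(w)$, $r=r(w)$, $D=\langle a,w-x^*\rangle$ and $e_j=\nabla c_j(w)-\nabla c_j(x^*)$. Then $\|r\|\ge K\sqrt\Delta$, and (3.3) gives
$$D\ge\|r\|^2,\qquad\sum_jr_j\|e_j\|^2\le2\beta D.$$
Thus $a=A(x^*)^Tr+e'$, where $e'=\sum_jr_je_j$ satisfies
$$\frac{\|e'\|^2}{D^2}\le\frac{2\beta\|r\|_1}D\le\frac{2\beta\sqrt{\bar q}}{\|r\|}\le2K.$$
The margin is at least $D/(\sigma|a|_B)-8\ge-8$. If it is below 4, then $1/|a|_B<12\sigma/D$. In that case
$$\frac{\|r\|}{|a|_B}\le\frac{12\sigma}{K\sqrt\Delta},\qquad\frac{\|e'\|}{|a|_B}\le12\sigma\sqrt{2K}<\frac12.$$
So the cut is short provided that $A(x^*)^TA(x^*)\preceq K^2\Delta H$.

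(iii) *Step 4.* Put $s=y'-y$, $a=\nabla P(y')-d$, $D=\langle a,s\rangle$ and $\theta=P(y)-(1-\alpha)P(x_i)$. Convexity gives $\theta\le\alpha\lambda\le4\alpha\sigma|d|_B$. Hence $\langle d,s\rangle=-8\alpha\sigma|d|_B\le-2\theta^+$.

Convexity also gives $P(y')\le P(y)+\langle d,s\rangle+D$. The test in Step 4 therefore implies
$$D>\alpha\Delta/8+\theta^+\ge\tfrac\alpha8\max\{\Delta,P(y)\}.\tag{3.5}$$
In particular $a\ne0$, whether or not $M\ge t^*$. With $r=r(y)$ and $r'=r(y')$, convexity of each $c_j$ yields
$$D\ge\sum_j(r'_j-r_j)\big(c_j(y')-c_j(y)\big)\ge\|r'-r\|^2.$$
Write $a=A(x_i)^T(r'-r)+e'$, where
$$e'=(A(y')-A(x_i))^T(r'-r)+(A(y')-A(y))^Tr.$$
We have $\|y'-x_i\|\le6\alpha$ and $\|s\|\le8\alpha\sigma$, and (3.5) gives $\|r\|\le4\sqrt{D/\alpha}$. Hence $\|e'\|\le7\alpha\beta\sqrt{\bar qD}$. Finally, $D\le8\alpha\sigma|a|_B$, so (3.5) gives $\sqrt D/|a|_B\le1/(16K\sqrt\Delta)$. Consequently,
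$$\frac{\|r'-r\|}{|a|_B}\le\frac1{16K\sqrt\Delta},\qquad\frac{\|e'\|}{|a|_B}\le\frac{7\beta\sqrt S}{16K^2}<\frac12.$$

Call $j$ *active at stage $i$* if $c_j(y)>0$ or $c_j(y')>0$ in some stretch of Step 4 with current index $i$. Let $k_j$ be the last such stage, or $0$ if there is none. For $0\le i\le K$, let $\tilde A_i$ have rows $\nabla c_j(x_{\min\{i,k_j\}})^T$. The vector $r'-r$ is supported on active indices, so $A(x_i)^T(r'-r)=\tilde A_i^T(r'-r)$. The stretch is thus short provided that $\tilde A_i^T\tilde A_i\preceq K^2\Delta H$.

(iv) *The matrices $\tilde A_i$ vary little.* The idea is that averaging pushes a constraint into its interior when its gradient changes much, so such a constraint cannot be active later.

Suppose $j$ is active at stage $i$. Lipschitz continuity gives $c_j(x_i)\ge-6/K$. Step 3 ensures $c_j(z),c_j(z')\le K\sqrt{2\Delta}$, so convexity gives $c_j(x_i)\ge-3\sqrt\Delta$. Put $\eta=\min\{6/K,3\sqrt\Delta\}$. By (3.1), either $K\ge\sqrt{\bar q}$ or $K^2\ge\sqrt S$. In both cases $\bar q\eta\le6K\sqrt{\bar q\Delta}$.

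Let $\mu_i=(1-\alpha)^{-i}\in[1,4]$. For $k<l$,
$$\mu_lx_l=\mu_kx_k+\sum_{i=k}^{l-1}(\mu_{i+1}-\mu_i)z_i.$$
Applying (3.3) at $w=x_l$ with these weights gives
$$\|\nabla c_j(x_k)-\nabla c_j(x_l)\|^2\le2\beta\Big[\mu_kc_j(x_k)-\mu_lc_j(x_l)+\sum_{i=k}^{l-1}(\mu_{i+1}-\mu_i)c_j^+(z_i)\Big].$$
Sum over a partition of $[0,k_j]$, and then over $j$. The first two terms telescope, and $c_j(x_{k_j})\ge-\eta$ when $k_j>0$. Also $\|r(x_0)\|_1\le\sqrt{2\bar q\Delta}$ and $\|r(z_i)\|_1\le K\sqrt{2\bar q\Delta}$. Hence every partition $0=i_0<\dots<i_m=K$ satisfies
$$\sum_{k<m}\|\tilde A_{i_{k+1}}-\tilde A_{i_k}\|_F^2\le2\beta\big[\sqrt{2\bar q\Delta}+4\bar q\eta+3K\sqrt{2\bar q\Delta}\big]\le60\beta K\sqrt{\bar q\Delta}.\tag{3.6}$$

(v) *Choice of $H$.* We use the Rademacher–Menshov dyadic decomposition. Write $K=2^\kappa$. Let $H_1$ be the sum of $(\tilde A_l-\tilde A_k)^T(\tilde A_l-\tilde A_k)$ over all dyadic intervals $[k,l]\subset[0,K]$ of lengths $1,2,\dots,K/2$. By (3.6), $\operatorname{tr}H_1\le60\kappa\beta K\sqrt{\bar q\Delta}$.

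For $i<K$, the difference $\tilde A_i-\tilde A_0$ is a sum of at most $\kappa$ distinct such increments. Hence $\tilde A_i^T\tilde A_i\preceq2\tilde A_0^T\tilde A_0+2\kappa H_1$. The requirements of (ii) and (iii) therefore hold with
$$H=\frac{A(x^*)^TA(x^*)+2\tilde A_0^T\tilde A_0}{K^2\Delta}+\frac{2\kappa H_1}{K^2\Delta}.$$
The first summand has rank at most $2\bar q$ and trace at most $3S/K^2$. Thus
$$\log\det(\mathrm{Id}+H)\le2\bar q\log\Big(1+\frac{3S}{2\bar qK^2}\Big)+\frac{120\kappa^2\beta\sqrt S}K.$$
Lemma 3.1 bounds the number of cuts and stretches by (3.2), and Step 5 occurs at most $K$ times. Since the initial part of the run was arbitrary, the theorem follows. □

### 3.4 How to Choose $M$

*Proof of the upper bound in Theorem 1.1* If $\beta>Q^{3/2}$, then $T\ge Q$, and Proposition 3.1 suffices. Assume $\beta\le Q^{3/2}$.

To *test* a value $M\in[-1,0]$, start from $x_0=0$ and $\Delta=\bar q$. Apply the Halving Algorithm repeatedly until the bound on $P$ is at most $\varepsilon^2/8$. The successive values of $S$ are $1,2,4,\dots$, all at most $16Q$. In each call, let $K$ be the least power of two with
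$$K\ge2+\beta^{1/2}S^{1/4}\log Q+\min\{\bar q,S^{1/3}\}.$$
If a call exceeds the number of rounds in (3.2), report $M<t^*$. By Theorem 3.1 this report is correct.

Here $\log K=O(\log Q)$. The last term of (3.2) is always $O(q\log Q)$. It is also $O(S^{1/3})$: use $\log(1+u)\le u$ when $K\ge S^{1/3}$, and $\log(1+u^3)=O(u)$ when $K\ge\bar q$. Summing over $S$, one test costs
$$O\big(\beta^{1/2}Q^{1/4}\log Q+\min\{q\log^2Q,\ Q^{1/3}\}\big)\tag{3.7}$$
evaluations.

Now bisect as in [1]. Start with $a=-1$, $b=0$ and the stored point $0$, and test $M=(a+b)/2$. If the test reports $M<t^*$, set $a=M$. Otherwise set $b=M$ and store the returned point. At all times $a\le t^*$, and the stored point satisfies $F\le b+\varepsilon/2$ and violates no constraint by more than $\varepsilon/2$. After $O(\log(1/\varepsilon))$ tests we have $b-a\le\varepsilon/2$, and the stored point is an $\varepsilon$-solution. □

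**Remark 3.1** If $t^*$ is known, one test suffices. In that setting, for $\beta\le1$, $\varepsilon\le10^{-5}$ and $q\ge1/\varepsilon$, Theorem 2.2 and (3.7) give the exact order $\Theta(q^{1/3}\varepsilon^{-2/3})$.

## 4 Conclusion

We have determined, within a factor $O(\log^3Q)$, how many values and gradients of the objective penalty function of [1] are needed on the convex classes $\mathcal C(q,\beta)$. No rule for $M$ and $\rho$, and no inner solver, avoids a polynomial dependence on the number of constraints. A suitable solver does improve on the standard accelerated bound.

Three questions remain open here. The first is to close the logarithmic gap. The second is to make the Halving Algorithm computationally practical, since it requires means of log-concave densities and we have counted only evaluations. The third is whether the term $\min\{q,Q^{1/3}\}$ survives when individual function values are visible, which we have proved only for the other term.
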